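# A short proof of the iteration bound for the Takács–Darvay interior-point algorithm for symmetric optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the complexity theorem for the full-step interior-point algorithm of Takács and Darvay, with the original parameters and starting conditions. One lemma treats a whole iteration, using the trace and the norm of a single residual. Only basic Jordan algebra and the existence of the Nesterov–Todd scaling are assumed. For cones of rank $r\ge2$ and accuracy $0<\epsilon\le\langle x^0,s^0\rangle$, we obtain the published bound of $14\sqrt r\log\frac{9\langle x^0,s^0\rangle}{8\epsilon}$ iterations. For $r=1$ we obtain this bound rounded up, and we show that the rounding cannot be omitted.

**KEYWORDS** Symmetric optimization; interior-point methods; Nesterov–Todd scaling; polynomial complexity

## 1. Introduction

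The modern theory of interior-point methods (IPMs) began with Karmarkar's algorithm [1] for linear optimization. It now covers symmetric optimization (SO), which includes semidefinite and second-order cone problems. Nesterov and Todd [2] developed primal–dual IPMs in this setting, and Faybusovich [3] and Schmieta and Alizadeh [4] treated such methods by means of Euclidean Jordan algebras [5].

Darvay [6] generated search directions by transforming the centring equation before linearizing it, and Wang and Bai [7] carried his method over to SO. For complementarity problems over the nonnegative orthant, Illés et al. [8] and Lee and Yun [9] analysed a whole class of these transformations. A different type of transformation is due to Darvay and Takács [10]. Guerra [11] used it for semidefinite problems.

Takács and Darvay [12] based an algorithm for SO on the latter transformation. Their main result, Theorem 6.7, is an explicit iteration bound, and we are not aware of another proof of it. Their analysis has separate lemmas for strict feasibility, quadratic convergence, the duality gap and the update of the barrier parameter. It imports a continuity lemma from [7], a similarity result of Vieira [13], an eigenvalue inequality of Sturm [14] and a norm inequality from [4].

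We replace these four stages by one lemma. The key observation is that the proximity condition bounds the eigenvalues of the variance vector from *above*. With this bound, the centring residual after a full step has norm less than $1/9$. That is small enough to bound the new eigenvalues from below, so they need no separate estimate. The trace of the same residual gives the duality gap, and expanding one square completes the induction. Strict feasibility follows by the familiar Dikin ellipsoid argument: the scaled step is shorter than the distance to the boundary.

Some ingredients are known. The identities (7) below appear in [12, (50) and (58)]. Lemma 2.2 contains versions of the inequalities of Schmieta and Alizadeh [4, Lemma 30] and Sturm [14, Theorem 4], which also follow from a majorization theorem of Gowda [15, Theorem 4.2]. We prove both in a few lines, and we need Sturm's inequality only to translate the starting condition. Measuring $s-\mu x^{-1}$ in the local norm at $x$, as we do in that proof, is standard; see Papp and Varga [16] for a short analysis of another direction in these terms. No result of [12] is assumed.

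Section 2 supplies the algebraic tools. Sections 3–5 describe the problem, the search direction and the algorithm. The iteration bound is proved in Section 6, and Section 7 concludes.

## 2. Euclidean Jordan algebras and symmetric cones

Let $(V,\circ)$ be a Euclidean Jordan algebra with rank $r$, identity $e$ and cone of squares $K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|_F$. The operator $L(x):h\mapsto x\circ h$ is self-adjoint, and so is $P(x)=2L(x)^2-L(x^2)$. We write $x\succ_K0$ for $x\in\operatorname{int}K$. The following three facts are in Faraut and Korányi [5, Chapters II–IV].

*Spectral decomposition.* Every $x\in V$ has the form $x=\sum_{i=1}^r\lambda_ic_i$, where the $c_i$ form a Jordan frame. In particular, they are orthonormal idempotents with sum $e$, and $c_i\circ c_j=0$ for $i\ne j$. Thus $\operatorname{tr}x=\sum\lambda_i$ and $\|x\|_F^2=\sum\lambda_i^2$. Functions of $x$ are defined by $f(x)=\sum f(\lambda_i)c_i$. We have $x\succ_K0$ exactly when $\lambda_{\min}(x)>0$, and in that case $\langle x,h\rangle>0$ for all nonzero $h\in K$.

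*Peirce decomposition.* A Jordan frame splits $V$ into mutually orthogonal subspaces $V_{ij}$, $i\le j$. If $x=\sum\lambda_ic_i$, then $L(x)$ acts on $V_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$, and hence $P(x)$ acts as multiplication by $\lambda_i\lambda_j$. Since $\lambda_i\lambda_j\le(\lambda_i+\lambda_j)^2/4\le\|x\|_F^2$, it follows that

$$\langle P(x)h,h\rangle\le\|x\circ h\|_F^2\le\|x\|_F^2\,\|h\|_F^2\qquad(x,h\in V).\tag{1}$$

It also follows that $P(x)^{\pm1/2}=P(x^{\pm1/2})$ for $x\succ_K0$.

*Transformation rules.* Call $T$ a *scaling* if it is a product of operators $P(u)$ with $u\succ_K0$. A scaling $T$ and its adjoint $T^*$ map $\operatorname{int}K$ onto itself, and

$$P(Tv)=TP(v)T^*,\qquad T^*\big((Tv)^{-1}\big)=v^{-1}\qquad(v\succ_K0).\tag{2}$$

The Nesterov–Todd scaling point is needed to define the algorithm.

**Lemma 2.1 (Lemma 3.2 in Faybusovich [3]):** *For $x,s\succ_K0$, exactly one $w\succ_K0$ satisfies $P(w)s=x$.*

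The next lemma compares a pair of points with a scaled copy in which the two points coincide.

**Lemma 2.2:** *Let $T$ be a scaling, let $v\succ_K0$, and suppose that $\bar x=Tv$ and $T^*\bar s=v$. Then:*

(i) $\operatorname{tr}(v^2)=\langle\bar x,\bar s\rangle$ *and* $\|v^2-e\|_F\le\|\bar x\circ\bar s-e\|_F$;

(ii) *if $\lambda_{\min}(\bar x\circ\bar s)>\frac12$, then $\lambda_{\min}(v^2)>\frac12$.*

***Proof:*** (i) We have $\langle\bar x,\bar s\rangle=\langle v,T^*\bar s\rangle=\operatorname{tr}(v^2)$. Put $h=\bar s-\bar x^{-1}$, so that $T^*h=v-v^{-1}$. By (2) and (1),

$$\|v^2-e\|_F^2=\langle P(v)T^*h,T^*h\rangle=\langle P(\bar x)h,h\rangle\le\|\bar x\circ h\|_F^2=\|\bar x\circ\bar s-e\|_F^2.$$

(ii) Now put $h=\bar s-\frac12\bar x^{-1}$, with spectral decomposition $\sum\eta_ic_i$. By assumption $\bar x\circ h\succ_K0$, so

$$\eta_i\langle\bar x,c_i\rangle=\langle\bar x,h\circ c_i\rangle=\langle\bar x\circ h,c_i\rangle>0.$$

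Hence $h\succ_K0$. Therefore $v-\frac12v^{-1}=T^*h\succ_K0$, which is the claim. □

## 3. The SO problem

Let $A:V\to\mathbb R^m$ be a surjective linear map with adjoint $A^T$, and let $b\in\mathbb R^m$ and $c\in V$. The primal and dual problems are

$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\tag{SOP}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\in K\}.\tag{SOD}$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies both linear equations and $x,s\succ_K0$. Its duality gap is $\langle x,s\rangle$. The central path consists of the strictly feasible triples with $x\circ s=\mu e$ for some $\mu>0$.

## 4. The search direction

Let $(x,y,s)$ be strictly feasible, with scaling point $w$, and let $\mu>0$. The *variance vector* of $(x,s;\mu)$ is

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu}.\tag{3}$$

The direction of [12] comes from writing the centring equation as $v^2=v$ and squaring both sides before linearizing. For $\lambda_{\min}(v^2)>\frac12$, it is defined by

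$$\bar Ad_x=0,\qquad\bar A^T\Delta y+d_s=0,\qquad d_x+d_s=p_v:=(v-v^3)\circ(2v^2-e)^{-1},\tag{4}$$

where $\bar A=AP(w)^{1/2}/\sqrt\mu$, together with

$$\Delta x=\sqrt\mu\,P(w)^{1/2}d_x,\qquad\Delta s=\sqrt\mu\,P(w)^{-1/2}d_s.\tag{5}$$

System (4) has a unique solution, in which $d_x$ and $d_s$ are the projections of $p_v$ onto $\ker\bar A$ and its orthogonal complement. Thus

$$\langle d_x,d_s\rangle=0,\qquad\|d_x\|_F^2+\|d_s\|_F^2=\|p_v\|_F^2.\tag{6}$$

Also, $A\Delta x=0$ and $A^T\Delta y+\Delta s=0$, so the step preserves the linear constraints.

For $t>\frac12$, define

$$\rho(t)=\frac{(t-1)^2}{2t-1}\ge0,\qquad\text{and put}\qquad\sigma(v)=\operatorname{tr}\rho(v^2).$$

If $t$ is an eigenvalue of $v^2$, the corresponding eigenvalues of $v\circ p_v$ and $p_v^2$ are $\frac{t(1-t)}{2t-1}$ and $t\big(\frac{t-1}{2t-1}\big)^2$. Comparing coefficients in a Jordan frame of $v$ gives

$$v^2+v\circ p_v-e=\rho(v^2)=(2e-v^{-2})\circ p_v^2.\tag{7}$$

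## 5. The primal–dual interior-point algorithm

The proximity measure is $\delta(x,s;\mu)=\frac12\|p_v\|_F$. Figure 1 shows the algorithm of [12] with its default parameters.

> **Input:** an accuracy $\epsilon>0$, the parameter $\theta=\frac1{14\sqrt r}$, and a strictly feasible $(x^0,y^0,s^0)$ such that $\mu^0=\langle x^0,s^0\rangle/r$ satisfies $\lambda_{\min}(x^0\circ s^0/\mu^0)>\frac12$ and $\delta(x^0,s^0;\mu^0)<\frac18$.
>
> Set $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$.
>
> **While** $\langle x,s\rangle\ge\epsilon$:
> 1. compute $(\Delta x,\Delta y,\Delta s)$ from (4) and (5);
> 2. set $(x,y,s):=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$;
> 3. set $\mu:=(1-\theta)\mu$.

**Figure 1.** The Takács–Darvay algorithm.

## 6. Analysis of the algorithm

We show that every iterate satisfies

$$\lambda_{\min}(v^2)>\tfrac12\qquad\text{and}\qquad\|p_v\|_F<\tfrac14.\tag{8}$$

Put $\bar\sigma=\frac1{30}$ if $r\ge2$, and $\bar\sigma=\frac1{25}$ if $r=1$. The following lemma covers a complete iteration, including the update of $\mu$.

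**Lemma 6.1:** *Let $\theta=\frac1{14\sqrt r}$. Suppose that $(x,y,s)$ is strictly feasible and that the variance vector $v$ of $(x,s;\mu)$ satisfies (8). Then $x_+=x+\Delta x$ and $s_+=s+\Delta s$ lie in $\operatorname{int}K$, and*

$$\langle x_+,s_+\rangle=\mu\,(r+\sigma(v)).\tag{9}$$

*Moreover, the variance vector $v_+$ of $(x_+,s_+;(1-\theta)\mu)$ satisfies (8) and $\sigma(v_+)<\bar\sigma$.*

***Proof:*** Consider the scaled new points

$$\bar x=v+d_x=\frac{P(w)^{-1/2}x_+}{\sqrt\mu},\qquad\bar s=v+d_s=\frac{P(w)^{1/2}s_+}{\sqrt\mu}.$$

By (6) and (8), both $d_x$ and $d_s$ have norm less than $\frac14<\lambda_{\min}(v)$. Hence $\bar x,\bar s\succ_K0$, and so $x_+,s_+\succ_K0$. By (7),

$$\bar x\circ\bar s-e=\rho(v^2)+d_x\circ d_s.\tag{10}$$

Taking traces gives $\langle\bar x,\bar s\rangle=r+\sigma(v)$, which is (9).

Every eigenvalue $t$ of $v^2$ is less than $\frac{18}{13}$. Otherwise $p_v^2$ would have the eigenvalue $t\big(\frac{t-1}{2t-1}\big)^2\ge\frac{18}{13}\big(\frac5{23}\big)^2>\frac1{16}$, contrary to (8). Therefore (7) yields

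$$\sigma(v)\le\Big(2-\frac{13}{18}\Big)\|p_v\|_F^2<\frac{23}{288}<\frac2{25}.\tag{11}$$

Define the residual $z=(1-\theta)v_+^2-e$. Let $w_+$ be the scaling point of $x_+$ and $s_+$. By (3), Lemma 2.2 applies to $\bar x$, $\bar s$ and the vector $\sqrt{1-\theta}\,v_+$, with $T=P(w)^{-1/2}P(w_+)^{1/2}$. Since $\rho(v^2)$ has nonnegative eigenvalues, its norm is at most its trace. So part (i) of that lemma, with (10), (1) and (6), gives

$$\operatorname{tr}z=\sigma(v),\qquad\|z\|_F\le\sigma(v)+\frac12\|p_v\|_F^2<\frac{23}{288}+\frac1{32}=\frac19.\tag{12}$$

Let $z_i$ be the eigenvalues of $z$. Those of $v_+^2$ are $t_i=\frac{1+z_i}{1-\theta}>\frac89$, which proves the first half of (8) for $v_+$. Furthermore,

$$\rho(t_i)=\frac{(z_i+\theta)^2}{(1-\theta)(1+2z_i+\theta)}\le\frac97(z_i+\theta)^2,$$

because the denominator exceeds $(1-\theta)(\frac79+\theta)=\frac79+\theta(\frac29-\theta)>\frac79$. Summing over $i$ and using (11) and (12), we find

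$$\sigma(v_+)\le\frac97\big(\|z\|_F^2+2\theta\operatorname{tr}z+r\theta^2\big)<\frac97\Big(\frac1{81}+\frac{4\theta}{25}+\frac1{196}\Big)<\bar\sigma.$$

For the last step, the expression is below $0.0333$ when $r\ge2$, since then $\theta<\frac1{19}$, and it is below $0.0372$ when $r=1$.

Finally, $2-1/t_i>\frac78$, so (7) gives $\|p_{v_+}\|_F^2\le\frac87\sigma(v_+)<\frac8{175}<\frac1{16}$. This is the second half of (8). □

It remains to count the iterations. If $\epsilon>\langle x^0,s^0\rangle$, the algorithm performs none, so we leave this case aside.

**Theorem 6.2 (cf. Theorem 6.7 in Takács and Darvay [12]):** *Assume the input conditions of Figure 1, let $0<\epsilon\le\langle x^0,s^0\rangle$, and put*

$$B=14\sqrt r\,\log\frac{9\langle x^0,s^0\rangle}{8\epsilon}.$$

*The algorithm is well defined, and all its iterates are strictly feasible and satisfy $\delta(x,s;\mu)<\frac18$. It stops with $\langle x,s\rangle<\epsilon$ after at most $B$ iterations if $r\ge2$, and after at most $\lceil B\rceil$ iterations if $r=1$.*

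***Proof:*** Apply Lemma 2.2(ii) at the starting point, with $\bar x=x^0/\sqrt{\mu^0}$, $\bar s=s^0/\sqrt{\mu^0}$ and $T=P(w)^{1/2}$. It shows that the input conditions imply (8). By Lemma 6.1 and induction, all iterates are well defined, strictly feasible and satisfy (8).

Let $x^k$, $s^k$ and $v_k$ be the vectors after $k$ iterations. For $k\ge1$ we have $\sigma(v_k)<\bar\sigma$, so (9) gives

$$\langle x^{k+1},s^{k+1}\rangle=(1-\theta)^k\mu^0\,(r+\sigma(v_k))\le\langle x^0,s^0\rangle\exp\Big(-k\theta+\frac{\bar\sigma}r\Big).\tag{13}$$

Suppose that the $N$th iteration is carried out. Then

$$\epsilon\le\langle x^0,s^0\rangle\exp\Big(-(N-2)\theta+\frac{\bar\sigma}r\Big).$$

For $N\ge3$ this follows from (13) and $\epsilon\le\langle x^{N-1},s^{N-1}\rangle$. For $N\le2$ it holds because the exponent is positive. Hence

$$N\theta\le\log\frac{\langle x^0,s^0\rangle}\epsilon+2\theta+\frac{\bar\sigma}r.$$

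If $r\ge2$, then $2\theta+\bar\sigma/r\le\frac1{7\sqrt2}+\frac1{60}<0.1177<\log\frac98$, so $N<B$. If $r=1$, then $\theta+\bar\sigma=\frac1{14}+\frac1{25}<\log\frac98$, so $N-1<B$ and $N\le\lceil B\rceil$. In both cases the loop ends, and it can do so only when $\langle x,s\rangle<\epsilon$. □

**Remark 6.3:** In [12] the bound is rounded up in Lemma 6.6 but not in Theorem 6.7. For $r=1$ the rounding is necessary. Take $V=\mathbb R$, $A=b=c=1$, $x^0=s^0=1$, $y^0=0$ and $\epsilon=1$. Initially $v=1$ and $p_v=0$, so the first iteration leaves the gap unchanged and a second one is required. However, $B=14\log\frac98<2$.

**Corollary 6.4:** *If the starting point has $x^0=s^0=e$ and $0<\epsilon\le r/2$, then the algorithm stops after $O\big(\sqrt r\log\frac r\epsilon\big)$ iterations.*

***Proof:*** Apply Theorem 6.2 with $\langle x^0,s^0\rangle=r$. □

## 7. Conclusion

We have proved the iteration bound of Takács and Darvay with its original neighbourhood, update parameter and constants, adding only the rounding that rank one requires. The proof rests on the two relations in (12): the trace of the residual determines the duality gap, and its trace and norm together keep the next iterate in the neighbourhood. As a result, the induction needs no continuity argument, no separate estimate of the smallest eigenvalue and no intermediate bound on the proximity before $\mu$ is reduced.
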